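# THE WORST CASE OF FIXED PARTITION AND POWER-OF-TWO POLICIES UNDER SUBMODULAR, ROUTING AND GENERAL JOINT COSTS

Claude

*Autonomous unpublished manuscript*

We study $n$ items with constant demand rates, linear holding costs, no backlogging, and a monotone, subadditive joint setup cost. We first answer a question of Federgruen and Zheng (1992). The best fixed partition costs at most $\sqrt{3/2}$ times as much as the best power-of-two policy, and this constant is best possible even for submodular costs. For such costs we also lower the bound on its excess over the true optimum from 44.8% to 24.3%. We then determine, up to constant factors, what the classical policies lose without submodularity. When the setup cost is the length of a delivery tour in the Euclidean plane, their worst case ratio to the optimum is $\Theta(\sqrt{\log n/\log\log n})$. For tours in a general metric, and for arbitrary monotone subadditive costs, it is $\Theta(\sqrt{\log n})$. These orders hold for fixed partitions, for power-of-two policies, and for the whole class of policies with constant reorder intervals and a common starting epoch.

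---

Optimal policies for items that share setup costs have no known simple form. Most work on joint replenishment therefore optimizes over a restricted class, and its value depends on how much the restriction can cost. We consider three classes.

**Fixed Partitions.** The items are divided into groups. Each group is ordered as a unit, on its own cycle.

**Power-of-Two Policies.** All items are ordered at time zero. Thereafter each is ordered at a constant interval, equal to a common base period times a power of two.

**Synchronized Policies.** All items are ordered at time zero and thereafter at arbitrary constant intervals. This class contains the other two. It also contains all integer ratio policies, nested or not, and their combinations with fixed partitions.

Federgruen and Zheng (1992) proved that power-of-two policies come within about 2% of the optimum whenever the setup cost is monotone and submodular. Their paper leaves two matters unresolved. They give an example in which fixed partitions cost 20% more than power-of-two policies, and they ask for the worst case gap between these classes. They also observe that vehicle routing costs are not submodular, so their guarantee does not cover this major application.

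Our first contribution is the exact gap. For every monotone subadditive cost structure, the best fixed partition costs at most $\sqrt{3/2}\approx1.2247$ times as much as the best power-of-two policy, and no smaller constant is valid. In the other direction, with a variable base period, the exact constant is Roundy's $1/(\sqrt2\ln2)\approx1.0201$.

Our main contribution concerns the loss against *all* policies. Table I summarizes it.

**Table I.** Worst case ratio of the best policy in a class to the optimum, with at most $n$ items

| Setup cost | Policy class | Ratio |
|---|---|---|
| Monotone submodular | Fixed partitions | Between 1.224 and 1.243 |
| Tour length, Euclidean plane | Each of the three | $\Theta(\sqrt{\log n/\log\log n})$ |
| Tour length, general metric | Each of the three | $\Theta(\sqrt{\log n})$ |
| Monotone subadditive | Each of the three | $\Theta(\sqrt{\log n})$ |

Thus none of the three classes has a constant guarantee for inventory routing, even in the plane. Nevertheless the plane is strictly more favorable than a general road network. The planar upper bound rests on the crossing number inequality for graphs. The lower bounds rest on a correlation inequality for divisibility, which limits how well synchronized orders can take turns.

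Section 1 introduces the model, and Section 2 compares fixed partitions with power-of-two policies. Sections 3 and 4 give the upper bounds for general and for planar costs, and Section 5 gives the matching lower bounds. Section 6 adds vehicle capacities and notes what remains open. Appendix A states the auxiliary results that we quote.

We close the introduction with the related literature. The power-of-two guarantee originates with Roundy (1985, 1986), and Queyranne (1985) introduced submodular costs into this setting. For those costs, Queyranne and Sun (1993) showed that the best fixed partition is within 44.8% of the optimum, while known examples reach 22.4%. Our proofs in Section 2 adapt Roundy's device of averaging over the base period.

For routing costs, Anily and Federgruen (1990), Chan, Federgruen and Simchi-Levi (1998), and Anily and Bramel (2004) give asymptotic and probabilistic analyses of policies based on fixed regions. Herer and Roundy (1997) bound the performance of power-of-two policies through submodular approximations of the tour length. Herer (1999) shows that these approximations cannot have bounded error. Nagarajan and Shi (2016) and Bosman and Olver (2020) give approximation algorithms for finite horizon models with time-varying demands.

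The work closest to our routing results is Bosman et al. (2022). In their model each retailer has a prescribed maximum interval between visits, and there are no holding costs. They show that the synchronized power-of-two schedule loses a factor $\Theta(\log n)$ in general metrics. For power-of-two policies, the third line of Table I is the counterpart of their result. To our knowledge, the planar order, the lower bounds against all synchronized policies, and the upper bound for general costs are new. Our instances are modeled on those of Imase and Waxman (1991) and Alon and Azar (1993) for online Steiner trees.

## 1. THE GENERAL MODEL: POLICY CLASSES AND A LOWER BOUND

Let $N$ be a set of at most $n$ items, where $n\ge16$. Item $i$ has demand rate $d_i>0$ and holding cost rate $h_i>0$. Put $H_i=h_id_i/2$ and $H(S)=\sum_{i\in S}H_i$. Initial inventories and lead times are zero, and backlogging is not allowed.

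An order for the set $S$ costs $K(S)$, with $K(\emptyset)=0$ and $K(\{i\})>0$. Two properties are assumed throughout.

**Monotonicity.** $K(S)\le K(S')$ for $S\subseteq S'$.

**Subadditivity.** $K(S\cup S')\le K(S)+K(S')$.

Every monotone submodular cost has both. So does every *routing cost*. Here the items are retailers in a metric space with a depot $o$, and $K(S)$ is the length of a shortest closed tour through $S\cup\{o\}$.

The cost of a policy is the upper limit of its average cost over $[0,\tau)$ as $\tau\to\infty$. We write:

- $C^*$ for the infimum of the cost over all policies;
- $C^S$ for the infimum over synchronized policies, which order item $i$ at times $0,T_i,2T_i,\ldots$ and combine the items due at the same instant;
- $C^P$ for the infimum over synchronized policies with $T_i=2^{m_i}T_0$, where the $m_i$ are integers and $T_0>0$ is free;
- $C^F$ for the minimum of $\sum_S2\sqrt{K(S)H(S)}$ over the partitions of $N$ into groups $S$.

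By subadditivity,

$$C^*\le C^S\le\min\{C^F,C^P\}.\tag{1}$$

Let a vector $\mathbf T>0$ take the distinct values $T(1)<\dots<T(M)$. Put $A_l=\{i:T_i\le T(l)\}$, $A_0=\emptyset$ and $k_l=K(A_l)-K(A_{l-1})\ge0$. Define

$$c(\mathbf T)=\sum_l\frac{k_l}{T(l)}+\sum_iH_iT_i.\tag{2}$$

The first sum equals $\sum_lK(A_l)[1/T(l)-1/T(l+1)]$, with $1/T(M+1)=0$. Under a power-of-two policy the bracket is the frequency with which exactly $A_l$ is ordered, so such a policy costs $c(\mathbf T)$. For submodular $K$, Theorem 4 of Federgruen and Zheng states that $c^*=\min_{\mathbf T>0}c(\mathbf T)$ is at most $C^*$.

For general $K$ we use the counting step of their proof. An *order list* is a finite sequence $S_1,\dots,S_J$ of nonempty sets with union $N$. For such a list let

$$x_i=|\{j:i\in S_j\}|,\qquad Y=\sum_jK(S_j),\qquad Z=\sum_i\frac{H_i}{x_i}.$$

The *level* $t_i$ of item $i$ is the power of two with $t_i\le x_i<2t_i$.

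**Lemma 1.** *$C^*\ge\inf2\sqrt{YZ}$, where the infimum is over all order lists.*

**Proof.** A policy of finite cost places finitely many orders in $[0,\tau)$, and these form an order list. The orders for item $i$ divide $[0,\tau)$ into $x_i$ intervals. An interval of length $u$ causes holding costs of at least $H_iu^2$. By convexity the average cost over $[0,\tau)$ is at least $Y/\tau+Z\tau\ge2\sqrt{YZ}$. ∎

All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

## 2. FIXED PARTITIONS VERSUS POWER-OF-TWO POLICIES: THE EXACT GAP

Both upper bounds on $C^F$ in this section come from one grouping procedure.

**Lemma 2.** *Let $\mathbf T>0$ and $r>1$, and let $\beta>0$ be random. Write $T_i=\varphi_i\beta r^{j(i)}$, with $j(i)$ an integer and $1\le\varphi_i<r$. If every $\varphi_i$ is distributed as one random variable $\varphi$, then*

$$C^F\le\Big(\frac r{r-1}\,E[\varphi]\,E[1/\varphi]\Big)^{1/2}c(\mathbf T).$$

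**Proof.** Fix $\theta>0$, and order the group $G_j=\{i:j(i)=j\}$ at intervals $\theta\beta r^j$. By monotonicity, $K(G_j)$ is at most the sum of the $k_l$ with $T(l)<\beta r^{j+1}$. If $T_i=T(l)$, the increment $k_l$ is therefore paid at a rate of at most

$$\sum_{j\ge j(i)}\frac1{\theta\beta r^j}=\frac r{r-1}\cdot\frac{\varphi_i}{\theta\,T(l)}.$$

The holding cost of item $i$ is $H_iT_i\theta/\varphi_i$. In expectation, the two sums in (2) are thus multiplied by at most $rE[\varphi]/((r-1)\theta)$ and $\theta E[1/\varphi]$, respectively. Choose $\theta$ to make these factors equal. ∎

**Theorem 1.** (The Gap Theorem) *For every monotone subadditive $K$,*

$$C^F\le\sqrt{3/2}\;C^P\qquad\text{and}\qquad C^P\le\frac{C^F}{\sqrt2\,\ln2}.$$

*Neither constant can be lowered, even for submodular $K$.*

**Proof.** Given a power-of-two policy, apply Lemma 2 with $r=4$ and with $\beta$ equally likely to be $T_0$ or $2T_0$. Each $\varphi_i$ is equally likely to be 1 or 2. Since $\frac43\cdot\frac32\cdot\frac34=\frac32$, the first inequality follows.

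To show that it is tight, fix $a>1$ and take

$$K(S)=\max_{i\in S}a^i,\qquad H_i=a^{-i},\qquad i=1,\dots,n.$$

This $K$ is submodular; Federgruen and Zheng use the case $a=3$. A group of $m$ items has $K(S)H(S)\ge1+a+\dots+a^{m-1}$. Hence

$$C^F\ge2n\min_{m\ge1}\frac1m\Big(\frac{a^m-1}{a-1}\Big)^{1/2}.\tag{3}$$

For $T_i=\theta a^i$ and the best $\theta$,

$$c(\mathbf T)=2\big(n[1+(n-1)(1-1/a)]\big)^{1/2}\sim2n\sqrt{1-1/a}\qquad(n\to\infty).\tag{4}$$

When $a=2$, this $\mathbf T$ is a power-of-two policy. The minimum in (3) is then $\sqrt3/2$, because $4(2^m-1)\ge3m^2$, with equality at $m=2$. The ratio of the bound (3) to (4) tends to $\sqrt{3/2}$.

The second inequality is Roundy's argument. Take $\log_2T_0$ uniform on $[0,1)$. Round each interval of an optimal partition to the nearest number $2^mT_0$ on the logarithmic scale. Each interval is multiplied by $2^U$, with $U$ uniform on $[-\frac12,\frac12]$, and $E[2^U]=E[2^{-U}]=1/(\sqrt2\ln2)$. Combining simultaneous orders does not raise the cost.

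For tightness take $K(S)=\sum_{i\in S}2^{i/n}$ and $H_i=2^{-i/n}$, so that $C^F\le2n$. With base period $T_0$, item $i$ costs at least $2^z+2^{-z}$, where $z$ is the distance from $i/n-\log_2T_0$ to the nearest integer. The average of these numbers is a Riemann sum. It tends to $2/(\sqrt2\ln2)$, uniformly in $T_0$. ∎

**Theorem 2.** *Let $\gamma=\min_{r>1}\sqrt{r-1}/\ln r=1.2426\ldots$. For monotone submodular $K$,*

$$C^F\le\gamma c^*\le\gamma C^*,$$

*and $\gamma$ is the smallest valid constant in the first inequality.*

**Proof.** Apply Lemma 2 to a minimizer of $c$, with $\log_r\beta$ uniform on $[0,1)$. Then $E[\varphi]=(r-1)/\ln r$ and $E[1/\varphi]=(r-1)/(r\ln r)$. The resulting factor is $\sqrt{r-1}/\ln r$.

In (3) we have $\sqrt{a^m-1}\ge\gamma m\ln a$. With (4), this gives $\liminf_nC^F/c^*\ge\gamma\sqrt a\,\ln a/(a-1)$. Let $a$ decrease to 1. ∎

The groups in this proof are consecutive when the items are sorted by a minimizer of $c$. A partition meeting the bound is therefore obtained from the Federgruen–Zheng algorithm and one shortest path computation.

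Without submodularity, Theorem 1 has no analog for integer ratio policies that are not nested.

**Example 1.** Let $n=2^L-1$ and $V_l=\{i:2^l\le i<2^{l+1}\}$ for $0\le l<L$. Let $K(S)=\max_l|S\cap V_l|$, and let $H_i=4^{-l}$ on $V_l$. For a group $S$ put $u_l=2^{-l}|S\cap V_l|\le2^{-l}K(S)$. Then

$$\Big(\sum_lu_l\Big)^2\le2\sum_lu_l\sum_{l'\ge l}u_{l'}\le4K(S)\sum_l2^{-l}u_l=4K(S)H(S).$$

Taking square roots and summing over the groups gives $C^F\ge L$.

The integer ratio policy $T_i=i\theta$ has holding cost at most $2L\theta$. At time $m\theta$ it orders the items that divide $m$, and Appendix B shows that the mean cost of such an order is $O((\log\log n)^{15/4})$. With the best $\theta$, this policy beats every fixed partition by a factor $\Omega(\sqrt{\log n}/(\log\log n)^{15/8})$.

## 3. AN UPPER BOUND FOR GENERAL COST STRUCTURES

We separate the levels of an order list and then sample its orders. Cohen et al. (2014) use sampling from a frequency relaxation in a related scheduling problem.

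**Theorem 3.** *For every monotone subadditive $K$, $\;C^F\le7\sqrt{\log_2n+2}\;C^*$.*

**Proof.** Fix an order list. Let $N_t$ be the set of items of level $t$, and put $\kappa_i=K(\{i\})$. We first show that

$$Y':=\sum_j\sum_tK(S_j\cap N_t)\le(2\log_2n+4)\,Y.\tag{5}$$

Remove item $i$ from $S_j$ if $x_i\kappa_i\le Y/n$ or $\kappa_i\le K(S_j)/n$. By subadditivity, each of these two rules lowers $Y'$ by at most $Y$. Monotonicity gives $\kappa_i\le K(S_j)$ and $x_i\kappa_i\le Y$. An item that remains in $S_j$ therefore satisfies

$$\frac Y{nK(S_j)}<x_i<\frac{nY}{K(S_j)}.$$

So at most $2\log_2n+2$ levels remain in $S_j$, and each contributes at most $K(S_j)$. This proves (5).

Now treat each level $t$ separately, using the original list. In rounds $r=1,2,\ldots$, select each index $j$ independently with probability $1/t$. Assign each item of $N_t$ to the first selected set that contains it. The items assigned to one selection in round $r$ form a group, which we order at intervals $\theta r^2/t$.

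The expected setup cost per unit of time is at most $\sum_rY'/(\theta r^2)\le2Y'/\theta$. An item is missed in a given round with probability $(1-1/t)^{x_i}\le\frac12$, so the square of its round has mean at most 6. The expected holding cost is then at most $6\theta\sum_iH_i/t_i\le12\theta Z$.

Optimizing over $\theta$ gives $C^F\le2\sqrt{24\,Y'Z}$. Apply (5) and Lemma 1. ∎

## 4. AN UPPER BOUND FOR ROUTING COSTS IN THE PLANE

**Theorem 4.** *For routing costs in the Euclidean plane, $C^P=O(\sqrt{\log n/\log\log n})\,C^*$.*

Fix an order list, and a shortest tour for each of its sets. The lengths $|\Gamma|$ of these tours sum to $Y$.

Rank the retailers by decreasing level. Within a level, always take next a retailer that is closest to the set formed by the depot and all retailers already ranked. Let $\rho(p)$ be the distance from retailer $p$ to that set at the moment it is taken, and let $\rho(U)=\sum_{p\in U}\rho(p)$. This is the cost allocation of Bird (1976), applied one level at a time. Put

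$$W=\sum_px_p\,\rho(p).$$

Every initial segment $A$ of the ranking is joined to the depot by a tree of length $\rho(A)$, so $K(A)\le2\rho(A)$. The power-of-two policy $T_p=\theta/t_p$ therefore costs at most $2W/\theta+2\theta Z$, and $C^P\le4\sqrt{WZ}$. By Lemma 1, Theorem 4 follows once we prove

$$W=O\Big(\frac{\log n}{\log\log n}\Big)Y.\tag{6}$$

Counting one distance scale at a time would give only $W=O(Y\log n)$. We gain on this because a tour is nearly straight at most scales. Where tours are straight, the charges from many scales can be bounded together.

**Lemma 3.**

a. *For distinct retailers, $|p-q|\ge\min\{\rho(p),\rho(q)\}$. Also $|p-o|\ge\rho(p)$.*

b. *If $U$ is a nonempty set of retailers of one level, then $\rho(U)\le\max_{p\in U}\rho(p)+\mathrm{MST}(U)$. Here $\mathrm{MST}(U)$ is the length of a minimum spanning tree of $U$.*

**Proof.** Part a follows from the definition of $\rho$.

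For part b, delete from the tree all edges longer than $r$. Suppose that one component contains retailers $p$ and $q$, with $p$ ranked first and $\rho(q)>r$. When $q$ is about to be taken, some edge of the path from $p$ to $q$ joins a ranked retailer to an unranked one. That edge has length at most $r$, which contradicts the choice of $q$.

So each component has at most one retailer with $\rho>r$. The number of such retailers is thus at most one plus the number of tree edges longer than $r$. Integrate over $0\le r\le\max_U\rho$. ∎

### 4.1. Straight Routes

The constant in the next lemma does not depend on the ratio $D/s$. This is the source of the gain.

**Lemma 4.** *Let $0<s<D$ and $\delta=s^2/(100D)$. Let $P$ be a set of retailers in a square of side $D$, with $s<\rho(p)\le D$ for all $p\in P$. Suppose that $\mu$ lines are given, repetitions allowed, and that each $p\in P$ is at distance less than $\delta$ from at least $x_p/2$ of them. Then $\sum_{p\in P}x_p\rho(p)=O(D\mu)$.*

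**Proof.** Say that a line *meets* $p$ if it intersects the open disc of radius $\delta$ around $p$. By Lemma 3a the points of $P$ are more than $s$ apart, so the discs have disjoint closures. A small perturbation of the lines preserves the hypothesis. We may thus assume that they are distinct, that no three are concurrent, and that no two cross on the boundary of a disc.

*Step 1: Bundles.* As long as some remaining line meets two points of $P$, choose a pair of points that is met by the largest number of remaining lines. Call these lines a *bundle* and remove them. The bundle sizes are nonincreasing, and each line left at the end meets at most one point. Two properties follow.

i. Among the lines in bundles of size at most $m$, at most $m$ meet any given pair of points.

ii. The points of one level that are met by lines of one bundle have total $\rho$-value $O(D)$.

For i, note that all these lines were still present when the first bundle of size at most $m$ was chosen.

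For ii, let $p,q$ be the pair defining the bundle, and let one of its lines meet $u$. The line contains points $p',q',u'$ in the three discs, and $u'=p'+\lambda(q'-p')$ with $|\lambda|\le2D/s$. The distance from $u$ to the line $pq$ is therefore at most $\delta(2+4D/s)<s$. So all points met by the bundle lie in a rectangle with sides $\sqrt2D$ and $2s$.

Being more than $s$ apart, these points number $O(D/s)$. Joining any subset of them in their order along $pq$ gives a path of length $O(D)$. Now apply Lemma 3b.

*Step 2: Large bundles.* Let $\eta\le1$ be a constant power of two, to be fixed below. Consider the points $p$ that are met by a bundle of size greater than $\eta t_p$. A bundle of size $v$ accounts only for levels $t<v/\eta$, and these levels sum to at most $2v/\eta$. By ii, the points considered contribute $O(D\mu/\eta)$ to $\sum x_p\rho(p)$.

*Step 3: Small bundles.* Let $P_t$ be the set of the other points of level $t$, and suppose that $\nu=|P_t|>0$. Then $t\le2\mu$. For $m=1,2,4,\ldots$, let class $m$ consist of the lines in bundles with size in $(m/2,m]$, and let $\mu_m$ be their number. The points of $P_t$ are met only by leftover lines and by classes $m\le\eta t$.

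For one such class, form a multigraph on $P_t$ by joining the points that are consecutive along each line. By i, no edge has multiplicity above $m$. Draw each edge along its line between the two discs, and radially inside them. This drawing has at most $\mu_m^2$ crossings. By Székely's inequality (A1), the number of edges is at most

$$b_0\big(\nu m+\nu^{2/3}m^{1/3}\mu_m^{2/3}\big),$$

where $b_0$ is an absolute constant. The number of points of $P_t$ met by a line exceeds its number of edges by at most one. Counting incidences gives

$$\frac{\nu t}2\le\mu+2b_0\eta\,\nu t+b_0\,\nu^{2/3}\sum_{m\le t}m^{1/3}\mu_m^{2/3}.$$

Fix $\eta\le1/(8b_0)$. Then either $\nu\le8\mu/t$, or

$$(t\sqrt\nu)^{2/3}\le8b_0\sum_{m\le t}(m/t)^{1/3}\mu_m^{2/3}.$$

The weights $(m/t)^{1/3}$ have a bounded sum. Using Hölder's inequality in the second case, we obtain in both cases

$$t\sqrt\nu=O\Big(\sqrt{\mu t}+\sum_{m\le t}(m/t)^{1/3}\mu_m\Big).\tag{7}$$

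By Lemma 3b and (A2), $\rho(P_t)=O(D\sqrt\nu)$. So $P_t$ contributes $O(Dt\sqrt\nu)$. The right side of (7), summed over the powers of two $t\le2\mu$, is $O(\mu)$. ∎

### 4.2. From Lines to Tours

We control the bending of a tour by comparing inscribed polygons, as in the traveling salesman theorem of Jones (1990).

**Proof of (6).** Let $B\ge200$ be an integer. For each integer $a$ put

$$D_a=B^a,\qquad\delta_a=\frac{D_a}{100B^2},\qquad P_a=\{p:D_{a-1}<\rho(p)\le D_a\}.$$

Retailers with $\rho(p)=0$ may be ignored. Parametrize each tour by length, starting at the depot, and cut it at the multiples of $D_a$ into *$a$-arcs*. The *chord* of an arc is the segment joining its ends. An $a$-arc is *straight* if all its points are at distance less than $\delta_a$ from its chord. Otherwise it is *bent*.

A *visit* is a pair $(\Gamma,p)$ such that $p$ belongs to the order served by $\Gamma$. Its weight is $\rho(p)$, so $W$ is the total weight of all visits. For a visit with $p\in P_a$, choose an $a$-arc of $\Gamma$ that contains $p$. Call the visit *small* if $D_a\le|\Gamma|/n$. Otherwise call it bent or straight, according to its arc.

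*Small visits.* A tour makes at most $n$ visits, so the small visits weigh at most $Y$ in all.

*Bent visits.* Fix $\Gamma$, and let $\Lambda_a$ be the total length of the chords of its $a$-arcs. The subdivisions are nested, so $0\le\Lambda_a\le\Lambda_{a-1}\le|\Gamma|$.

Consider a bent $a$-arc with ends $u$ and $v$. Since $D_{a-3}\le\delta_a/2$, it contains an end $w$ of an $(a-3)$-arc at distance at least $\delta_a/2$ from its chord. We claim that

$$|u-w|+|w-v|-|u-v|\ge\frac{\delta_a^2}{2D_a}.$$

If the point of the chord nearest to $w$ is $u$ or $v$, the left side is at least $\delta_a/2$. Otherwise $(|u-w|+|w-v|)^2\ge|u-v|^2+\delta_a^2$, and the claim follows from $|u-w|+|w-v|\le D_a$.

If $\Gamma$ has $e_a$ bent $a$-arcs, it follows that

$$e_aD_a\le2\cdot10^4B^4(\Lambda_{a-3}-\Lambda_a).$$

The differences $\Lambda_{a-3}-\Lambda_a$ sum to at most $3|\Gamma|$. By Lemma 3a, an $a$-arc contains at most $B$ points of $P_a$, each of weight at most $D_a$. The bent visits of all tours therefore weigh $O(B^5Y)$.

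*Straight visits.* Let $P_a'$ consist of the points of $P_a$ for which at least half of the visits are straight. By the preceding bounds, the retailers outside these sets contribute $O(B^5Y)$ to $W$.

Tile the plane by half-open squares of side $D_a$. For each square, consider the arcs that carry a straight visit to a point of $P_a'$ in that square. For each such arc take one line containing its chord. Lemma 4 applies to these lines, with $s=D_{a-1}$ and $D=D_a$. An arc meets at most four squares. So the contribution of $P_a'$ to $W$ is $O(D_a)$ times the number of $a$-arcs that carry straight visits to $P_a$.

A tour with such an arc satisfies $|\Gamma|/n<D_a<|\Gamma|$. The first inequality holds because the visit is not small. If the second failed, the arc would be the whole tour and its chord would be the depot. By Lemma 3a, the depot is more than $D_{a-1}>\delta_a$ away from every point of $P_a$, so the arc would be bent.

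Hence each tour matters for at most $1+\ln n/\ln B$ values of $a$, and has at most $2|\Gamma|/D_a$ arcs for each of them. Altogether,

$$W=O\Big(B^5+\frac{\ln n}{\ln B}\Big)Y.$$

Taking $B=\max\{200,\lceil(\ln n)^{1/6}\rceil\}$ proves (6), and with it Theorem 4. ∎

## 5. MATCHING LOWER BOUNDS FOR ALL SYNCHRONIZED POLICIES

We first describe a cost structure that rewards taking turns. We then realize it by tours.

Let $g=145$. Consider the complete $g$-ary tree with depths $0,\dots,L-1$, and call its nodes *rows*. Each row has its own retailers. Each retailer $p$ has an interval $I_p$, and the intervals of one row partition $[0,1)$.

Given $S\subseteq N$ and $\xi\in[0,1)$, a row is *active* if its retailer with $\xi\in I_p$ belongs to $S$. A *tip* is an active row with no active proper descendant. We call $K$ a *tree structure of depth $L$* if it has the following properties.

**(T1)** The set of all retailers in the rows of any root-to-leaf path costs at most 10.

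**(T2)** For every $S$, the number of tips, integrated over $\xi\in[0,1)$, is at most $2K(S)$.

**Lemma 5.** *Let $K$ be a tree structure of depth $L$, and let $H_p=|I_p|g^{-2l}$ for retailers at depth $l$. Then $C^*\le2\sqrt{10L}$ and $C^S\ge L/17$.*

**Proof.** At time $m\theta$, serve the root-to-leaf path given by the base $g$ digits of $m$, least significant digit first. One extra order at time zero covers demand until the first deliveries. Each row of depth $l$ is then served at intervals $g^l\theta$. The cost is at most $10/\theta+L\theta$, which gives the first bound.

Now fix a synchronized policy, and define $\theta$ by $\sum_pH_pT_p=L\theta$. Give a retailer at depth $l$ the weight $w_p=|I_p|g^{-l}$. The weights sum to $L$, and the weighted mean of $T_pg^{-l}$ is $\theta$. So the retailers with $T_p\le2\theta g^l$ have total weight at least $L/2$.

Retain only these retailers, and replace each of their intervals by an integer multiple such that

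$$\theta g^l<T_p\le2\theta g^l.\tag{8}$$

This only deletes retailers from orders, so it does not increase the setup cost.

Fix $\xi$, and identify each row with its retailer at $\xi$. In any order, the active rows form a forest under the ancestor relation. Its leaves are the tips. Call an active row a *fork* if it has at least two children in this forest. There are no more forks than tips.

*Claim.* A retained row $v$ is a tip or a fork in at least $1/72$ of its orders.

The orders of $v$ occur at the times $mT_v$. Let $u$ be a retained row $j$ generations below $v$. If $T_u/T_v$ is irrational, $u$ is inactive for all $m\ge1$. If $T_u/T_v=a/a'$ in lowest terms, $u$ is active exactly when $a$ divides $m$. By (8), these $m$ have density $1/a\le T_v/T_u\le2g^{-j}$.

For a set $A$ of proper descendants of $v$, let $f(A)$ be the density of the $m$ for which some row of $A$ is active. The function $f$ is monotone and subadditive. Call a proper descendant *heavy* if its subtree has $f\ge1/6$.

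Start at $v$ and, as long as the current row has exactly one heavy child, move to that child. Let $\pi$ be the set of rows reached, excluding $v$. Then

$$f(\pi)\le\sum_{j\ge1}2g^{-j}=\frac1{72}.$$

The other proper descendants of $v$ form disjoint subtrees that hang from $\pi\cup\{v\}$. If their union has $f<1/2$, then $v$ is a tip with density at least $1/2-1/72$.

Otherwise there are two disjoint families of hanging subtrees, each with $f\ge1/6$. If the last row of the path has two heavy children, take their subtrees. If it has none, no hanging subtree is heavy. In that case collect subtrees until $f$ first reaches $1/6$. At that point $f<1/3$, so the remaining subtrees have $f\ge1/6$.

By Behrend's inequality (A3), both families contain an active row with density at least $1/36$. With density at least $1/36-1/72=1/72$, this happens while no row of $\pi$ is active. In those orders $v$ is a fork. This proves the claim.

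Tips and forks together number at most twice the tips. Sum the claim over the rows, integrate over $\xi$, and apply (T2) and (8). The setup cost per unit of time is at least

$$\frac14\sum_{p\text{ retained}}\frac{|I_p|}{72\,T_p}\ \ge\ \frac1{576\,\theta}\sum_{p\text{ retained}}w_p\ \ge\ \frac L{1152\,\theta}.$$

The original policy thus costs at least $L\theta+L/(1152\,\theta)\ge L/17$. ∎

**Theorem 5.** *There are routing instances with at most $n$ retailers for which:*

a. *$C^S/C^*=\Omega(\sqrt{\log n/\log\log n})$, in the Euclidean plane;*

b. *$C^S/C^*=\Omega(\sqrt{\log n})$, in the shortest path metric of a series-parallel network.*

**Proof.** By Lemma 5, it suffices to construct tree structures of depth $L$ with $e^{O(L\log L)}$ and $e^{O(L)}$ retailers, respectively.

*Part a.* Let $b=(4g+2)L$. A row of depth $l$ at height $y$ divides $[0,1)$ into $b^l$ equal intervals. It has a retailer at $(z,y)$ for each midpoint $z$. Its children are at the heights $y+4jb^{-l-1}$, $j=1,\dots,g$. The root is at height 0, and the depot is at $(0,-2)$. There are at most $(gb)^L$ retailers.

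The *strip* of a row of depth $l$ is the set of points whose height differs from that of the row by less than $2b^{-l}$. Its *margin* is the part of the strip where this difference exceeds $b^{-l}$. The strips of its children are disjoint and lie within vertical distance $b^{-l}/L$ of the row. Hence all margins are disjoint. Also, two rows have disjoint strips unless one descends from the other.

For (T1), go from the depot to the left end of the leaf row, travel along it, and return. This costs at most 8. Vertical detours to the retailers of an ancestor at depth $l$ cost at most $b^l\cdot2b^{-l}/L$. All detours together cost at most 2.

For (T2), let $\Gamma$ be a shortest tour for $S$, and let $v$ be a row of depth $l$. An *excursion* of $v$ is a maximal arc of $\Gamma$ inside the strip of $v$ that contains a retailer of $S$ from that row. The depot is outside the strip, so each excursion has length at least $b^{-l}$ in the margin.

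Let $X_v$ be the union of the projections of these excursions on the horizontal axis. Each projection is an interval that contains the midpoints of the $I_p$ for the retailers of $v$ on that excursion. So the set of $\xi\notin X_v$ at which $v$ is active has measure at most $b^{-l}$ per excursion. Since the margins are disjoint, these measures sum over all rows to at most $|\Gamma|$.

The tips $v$ with $\xi\in X_v$ have disjoint strips, and in each of these strips $\Gamma$ meets the vertical line at $\xi$. The number of points of $\Gamma$ on that line has integral at most $|\Gamma|$. This proves (T2).

*Part b.* A *strand* of depth $l$ is a path of two edges of length $2^{-l-1}$, called its *halves*, with a retailer at the middle vertex. Start with one strand of depth 0 that has the depot at one end. For $l=0,\dots,L-2$, replace each half of each strand of depth $l$ by $g$ parallel strands of depth $l+1$, numbered $1,\dots,g$. We keep the names "strand" and "half" for the subnetworks that replace them.

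The row of a retailer is the sequence of numbers of the nested strands that lead to it. The interval $I_p$ is the range of distances from the depot along its strand. There are at most $(2g)^L$ retailers. The retailers of a root-to-leaf path of rows lie on one path of length 1 from the depot, so (T1) holds.

For (T2), let $F$ be the set of edges used by a shortest tour for $S$. Call a half *crossed* if $F$ contains a path inside it that joins its ends. For each $p\in S$, at least one half of its strand is crossed. If exactly one is, call $p$ *one-sided*, and select a simple path in $F$ across that half. This path has length at least $|I_p|/2$.

The selected paths are edge-disjoint. If two of them shared an edge, the strand of one retailer, $q$, would lie inside the crossed half of the other, $p$. The path selected for $p$ would then pass through the whole strand of $q$, and $q$ would not be one-sided. So the ranges of the uncrossed halves of retailers in $S$ have total length at most $K(S)$.

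At a given $\xi$, the tips whose half at $\xi$ is crossed have edge-disjoint strands. Each of these strands contains an edge of $F$ with a point at distance $\xi$ from the depot. The number of such edges has integral at most $K(S)$. This proves (T2). ∎

Combining (1) with Theorems 1, 3, 4 and 5 gives the main result.

**Theorem 6.** (The Worst Case Theorem) *Let $C$ be any one of $C^F$, $C^P$ and $C^S$. Over instances with at most $n$ items, the supremum of $C/C^*$ is:*

a. *$\Theta(\sqrt{\log n/\log\log n})$ for routing costs in the Euclidean plane;*

b. *$\Theta(\sqrt{\log n})$ for routing costs in general metrics, and also for arbitrary monotone subadditive costs.*

## 6. VEHICLE CAPACITIES AND REMAINING QUESTIONS

Suppose that a tour can carry at most $Q$ units, and that any number of tours may leave at any time. A group $S$ with interval $T$ must then satisfy $T\sum_{i\in S}d_i\le Q$. Let $C_Q^F$ and $C_Q^*$ denote the corresponding optimal costs.

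**Corollary 1.** *With routing costs, the supremum of $C^F_Q/C^*_Q$ over all capacities and all instances with at most $n$ retailers has the orders given in Theorem 6.*

**Proof.** Let $r_i$ be the distance from retailer $i$ to the depot, and put $R=(2/Q)\sum_id_ir_i$. A tour that delivers the quantities $q_i$ has length at least $(2/Q)\sum_iq_ir_i$. Hence $C_Q^*\ge\max\{C^*,R\}$.

Take an optimal uncapacitated partition, and consider a group with interval $T$. Serve each retailer with $d_iT>Q$ alone, by full loads. Split the others into feasible groups by (A4), keeping the interval $T$. Holding costs do not rise, so $C^F_Q\le C^F+2R$. This gives the upper bounds.

For the lower bounds, take $Q$ so large that the first policy in the proof of Lemma 5 is feasible. ∎

The instances of Section 5 are extremely large, and we have not optimized the constants in Sections 3–5. These results identify which guarantees can be proved; they do not predict performance on typical data. The upper bounds in Sections 3 and 4 are existence statements.

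Two questions are not answered here. For submodular costs, we have located the supremum of $C^F/C^*$ only between $\sqrt{3/2}$ and $\gamma$. For routing costs, the efficient policy in Lemma 5 itself has constant intervals, with staggered starting epochs. We have not determined whether staggering always restores a constant guarantee.

## APPENDIX A

### Results Quoted From the Literature

**(A1)** (Székely 1997) There is a constant $c>0$ with the following property. If a multigraph has $\nu$ vertices, $e$ edges and multiplicities at most $m$, then either $e<5\nu m$ or every drawing of it in the plane has at least $ce^3/(\nu^2m)$ crossings.

**(A2)** (Few 1955) Any $\nu$ points in a square of side $D$ lie on a path of length $O(D\sqrt\nu)$.

**(A3)** (Behrend 1948) For a finite set $A$ of positive integers, let $\mathcal M(A)$ be the set of positive integers divisible by some member of $A$. The density of $\mathcal M(A)\cap\mathcal M(A')$ is at least the product of the densities of $\mathcal M(A)$ and $\mathcal M(A')$. This is equivalent to the usual statement for the complements.

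**(A4)** (Altinkemer and Gavish 1987) In any metric, a set $S$ of retailers with loads $q_i\le Q$ can be partitioned into groups of load at most $Q$ whose tours have total length at most $K(S)+(4/Q)\sum_{i\in S}q_ir_i$.

**(A5)** (Koukoulopoulos and Tao 2023) Let $\Delta(m)$ be the largest number of divisors of $m$ in an interval $(e^u,e^{u+1}]$. For $X\ge100$, $\sum_{m\le X}\Delta(m)=O(X(\ln\ln X)^{11/4})$.

## APPENDIX B

### The Setup Cost in Example 1

Let $M=\prod_{p\le n}p^{e_p}$, where $p$ runs over the primes and the exponents are independent, with $\Pr(e_p=k)=(1-1/p)p^{-k}$. By the Chinese remainder theorem, the mean cost of an order is $E[K(\{i\le n:i\mid M\})]$. This is at most $E[\Delta(M)]$.

Put $u=3\ln\ln n$. Mertens' formula gives $\Pr(M=m)=O(1/(m\ln n))$. By (A5) and partial summation, the event $M\le n^u$ contributes $O(u(\ln\ln n)^{11/4})$ to $E[\Delta(M)]$.

For the complementary event, bound $\Delta(M)$ by the number of divisors of $M$. Its second moment is $\prod_{p\le n}(1+3/p+O(p^{-2}))=O(\ln^3n)$. Moreover,

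$$E[M^{1/\ln n}]=\prod_{p\le n}\Big(1+O\Big(\frac{\ln p}{p\ln n}\Big)\Big)=O(1),$$

so $\Pr(M>n^u)=O(e^{-u})=O((\ln n)^{-3})$. By the Cauchy–Schwarz inequality this event contributes $O(1)$. Hence $E[\Delta(M)]=O((\ln\ln n)^{15/4})$.

## REFERENCES

ALON, N., AND Y. AZAR. 1993. On-Line Steiner Trees in the Euclidean Plane. *Discrete Comput. Geom.* **10**, 113–121.

ALTINKEMER, K., AND B. GAVISH. 1987. Heuristics for Unequal Weight Delivery Problems With a Fixed Error Guarantee. *Opns. Res. Lett.* **6**, 149–158.

ANILY, S., AND J. BRAMEL. 2004. A Probabilistic Analysis of a Fixed Partition Policy for the Inventory-Routing Problem. *Naval Res. Logist.* **51**, 925–948.

ANILY, S., AND A. FEDERGRUEN. 1990. One Warehouse Multiple Retailer Systems With Vehicle Routing Costs. *Mgmt. Sci.* **36**, 92–114.

BEHREND, F. A. 1948. Generalization of an Inequality of Heilbronn and Rohrbach. *Bull. Amer. Math. Soc.* **54**, 681–684.

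BIRD, C. G. 1976. On Cost Allocation for a Spanning Tree: A Game Theoretic Approach. *Networks* **6**, 335–350.

BOSMAN, T., M. VAN EE, Y. JIAO, A. MARCHETTI-SPACCAMELA, R. RAVI AND L. STOUGIE. 2022. Approximation Algorithms for Replenishment Problems With Fixed Turnover Times. *Algorithmica* **84**; arXiv:1712.05218.

BOSMAN, T., AND N. OLVER. 2020. Improved Approximation Algorithms for Inventory Problems. In *Proceedings of IPCO 2020*; arXiv:1912.00101.

CHAN, L. M. A., A. FEDERGRUEN AND D. SIMCHI-LEVI. 1998. Probabilistic Analyses and Practical Algorithms for Inventory-Routing Models. *Opns. Res.* **46**, 96–106.

COHEN, E., A. HASSIDIM, H. KAPLAN, Y. MANSOUR, D. RAZ AND Y. TZUR. 2014. Probe Scheduling for Efficient Detection of Silent Failures. *Performance Evaluation* **79**; arXiv:1302.0792.

FEDERGRUEN, A., AND Y.-S. ZHENG. 1992. The Joint Replenishment Problem With General Joint Cost Structures. *Opns. Res.* **40**, 384–403.

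FEW, L. 1955. The Shortest Path and the Shortest Road Through $n$ Points. *Mathematika* **2**, 141–144.

HERER, Y. T. 1999. Submodularity and the Traveling Salesman Problem. *Eur. J. Opnl. Res.* **114**, 489–508.

HERER, Y., AND R. ROUNDY. 1997. Heuristics for a One-Warehouse Multiretailer Distribution Problem With Performance Bounds. *Opns. Res.* **45**, 102–115.

IMASE, M., AND B. M. WAXMAN. 1991. Dynamic Steiner Tree Problem. *SIAM J. Discrete Math.* **4**, 369–384.

JONES, P. W. 1990. Rectifiable Sets and the Traveling Salesman Problem. *Invent. Math.* **102**, 1–15.

KOUKOULOPOULOS, D., AND T. TAO. 2023. An Upper Bound on the Mean Value of the Erdős–Hooley Delta Function. *Proc. London Math. Soc.* **127**, 1865–1885.

NAGARAJAN, V., AND C. SHI. 2016. Approximation Algorithms for Inventory Problems With Submodular or Routing Costs. *Math. Prog.* **160**, 225–244.

QUEYRANNE, M. 1985. A Polynomial-Time Submodular Extension to Roundy's 98% Effective Heuristic for Production/Inventory Systems. Working Paper No. 1136, University of British Columbia.

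QUEYRANNE, M., AND D. SUN. 1993. The Performance Ratio of Grouping Policies for the Joint Replenishment Problem. *Discrete Appl. Math.* **46**, 43–72.

ROUNDY, R. 1985. 98%-Effective Integer-Ratio Lot-Sizing for One-Warehouse Multi-Retailer Systems. *Mgmt. Sci.* **31**, 1416–1430.

ROUNDY, R. 1986. A 98%-Effective Lot-Sizing Rule for a Multi-Product, Multi-Stage Production/Inventory System. *Math. Opns. Res.* **11**, 699–727.

SZÉKELY, L. A. 1997. Crossing Numbers and Hard Erdős Problems in Discrete Geometry. *Combin. Probab. Comput.* **6**, 353–358.
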